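\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Omega}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Uniqueness and conditioning of the mixed least squares-total least squares problem under arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed least squares-total least squares (MTLS) problem assigns error variance $0$ to some columns of the data and $1$ to the others. We determine the data for which the problem stays well posed whatever variances are assigned to the noisy entries. It is assumed that $Ax\approx b$ is inconsistent and that any $n$ rows of the $m\times n$ matrix $A$ are independent. The answer depends on one number $\chi\in(1,\infty]$, the largest cross ratio, over the noisy columns, of the solutions of two $n\times n$ subsystems that differ in one equation. Over all row and column scalings, the ratio of the two smallest singular values of the reduced MTLS matrix has supremum $(\sqrt\chi-1)/(\sqrt\chi+1)$. For variances that differ from entry to entry, the solution is unique for all positive variances if and only if $\chi\le4$. Its mixed condition number is bounded independently of the variances if and only if $\chi<4$. The threshold is the same in every dimension. For any inconsistent system with $A$ of full column rank, we also give a test, with an optimal constant, that certifies a stationary point as the global solution.

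\medskip
\noindent\textbf{Keywords}\quad mixed least squares-total least squares; element-wise weighted total least squares; condition number; scaling; uniqueness.
\end{abstract}

\section{Introduction}

Let $Ax\approx b$ be a linear system with $A\in\mathbb R^{m\times n}$ and $m>n$. Suppose that the first $n_1\ge0$ columns of $A$ are exact, while $b$ and the other $n_2=n-n_1\ge1$ columns may contain errors. Write
\[
C=[A,\,-b],\qquad z=[x^T,\,1]^T,\qquad \cN=\{n_1+1,\dots,n+1\}.
\]
If the error in entry $(i,j)$, $j\in\cN$, has variance $v_{ij}\ge0$, then $x$ is found from
\begin{equation}\label{prob}
\min_{x,E}\sum_{v_{ij}>0}\frac{e_{ij}^2}{v_{ij}}
\quad\text{subject to}\quad (C+E)z=0,\quad e_{ij}=0\ \text{ if } j\notin\cN\text{ or }v_{ij}=0 .
\end{equation}
We call $V=(v_{ij})$ \emph{admissible} if it has no zero row, and \emph{positive} if it has no zero entry. An admissible $V$ is \emph{separable} if $v_{ij}=\lambda_j/\omega_i$ with $\omega_i>0$ and $\lambda_j\ge0$.

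The choice $v_{ij}=1$ gives the mixed least squares-total least squares (MTLS) problem \cite{ghs}, which is the total least squares (TLS) problem \cite{gv} when $n_1=0$. A positive separable $V$ gives the MTLS problem for data with scaled rows and columns, and one QR factorization and one SVD solve it. Declaring a further column exact is a limit of such scalings \cite{lw}. A general $V$ gives the element-wise weighted TLS problem \cite{mrp}, which is nonconvex and is usually solved by local iterations.

Condition numbers of the TLS problem were derived in \cite{bg,jl,ds}, among others. For the MTLS problem they are due to Zheng and Yang \cite{zy} and to Liu, Zhang and Shen \cite{lzs}. In the experiments of \cite{lzs}, the mixed and componentwise condition numbers stay moderate as the data become badly scaled. This is not automatic, because scaling changes the MTLS solution itself. Since the variances are seldom known accurately, it is natural to ask for which data the problem is well conditioned under \emph{every} choice of them.

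Two classical results bear on this question. Under row weights, every least squares solution is a convex combination of solutions of square subsystems, and so is bounded independently of the weights \cite{di,st,to,bt}. Under column weights, TLS solutions lie in the simplex spanned by the $n+1$ elementary regressions, provided that these lie in one orthant \cite{re,kl}. For nonseparable weights, local convergence of an iteration is proved in \cite{mrp}, and a semidefinite relaxation is exact for sufficiently small noise \cite{ci}. We know of no earlier necessary and sufficient condition for uniqueness, or for bounded condition numbers, under all weights.

Except in Theorems \ref{cert} and \ref{col}, we assume that
\begin{equation}\label{haar}
C\text{ has full column rank, and any $n$ rows of $A$ are linearly independent.}
\end{equation}
This holds for almost all data, although sparse matrices often violate it. Each set $J$ of $n$ rows then has a \emph{basic solution} $x^J=A_J^{-1}b_J$, and we put $z^J=[(x^J)^T,1]^T$. Call $J$ and $J'$ \emph{adjacent} if they share $n-1$ rows. If for each $j\in\cN$ the numbers $z_j^J$ are nonzero and of one sign, define
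\begin{equation}\label{chi}
\chi=\max\left\{\frac{z^{J'}_j\,z^{J}_l}{z^{J'}_l\,z^{J}_j}:\ J,J'\text{ adjacent},\ j,l\in\cN\right\}.
\end{equation}
Otherwise put $\chi=\infty$. This number is invariant under row and column scaling. Under \eqref{haar} we prove the following.
\begin{itemize}
\item The coefficients of the noisy columns are componentwise well conditioned, uniformly over all row and column scalings of the MTLS problem, if and only if $\chi<\infty$. The worst singular value gap is an explicit function of $\chi$ (Theorems \ref{gap} and \ref{iff}).
\item Problem \eqref{prob} has a unique solution for every positive $V$ if and only if $\chi\le4$ (Theorem \ref{main}).
\item Its mixed condition number is bounded over all positive $V$ if and only if $\chi<4$. In that case uniqueness and an explicit bound hold for all admissible $V$, so for every pattern of exact entries that leaves no row entirely exact (Theorems \ref{main}, \ref{bound} and \ref{iff}).
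\end{itemize}
The number $\chi$ involves all square subsystems, and it is often infinite when there are many noisy equations. Theorems \ref{cert} and \ref{col} therefore give two criteria that need only full column rank of $C$ and can be checked in $O(mn^2)$ operations.

We now fix notation. Absolute values and inequalities are taken entrywise, $e_j$ is the $j$th unit vector, and $z_\cN$ is the part of $z$ indexed by $\cN$. For $\Omega=\diag(\omega_i)\ge0$ we write $\ip{u}{u'}=u^T\Omega u'$ and $\|u\|_\Omega^2=\ip uu$. Given a direction $\Delta$, a dot denotes the derivative at $t=0$ along the data $C+t\Delta$. The mixed and componentwise condition numbers of \eqref{prob} are
\[
m_V=\max_{|\Delta|\le|C|}\frac{\|\dot x\|_\infty}{\|x\|_\infty},\qquad
c_V=\max_{|\Delta|\le|C|}\ \max_{n_1<j\le n}\frac{|\dot x_j|}{|x_j|}.
\]
Both are $\infty$ unless the solution exists, is unique and is differentiable in the data. Throughout, $0/0=0$ and $\xi/0=\infty$ for $\xi>0$. For $v_{ij}=1$ these are the condition numbers of \cite{lzs}, except that $c_V$ omits the coefficients of exact columns. Such a coefficient, an intercept for instance, may vanish without harm.

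Two published results are used. A nonzero vector of a subspace of $\mathbb R^m$ is \emph{elementary} if its support is minimal, and $\osc\varphi=\max_j\varphi_j-\min_j\varphi_j$.
\begin{itemize}
\item[(R)] Every nonzero vector $u$ of a subspace is a sum of elementary vectors $u^k$ such that $u^k_iu_i>0$ whenever $u_i^k\ne0$ \cite{ro}.
\item[(H)] Let $M$ be a positive square matrix with $m_{ik}m_{jl}\le\rho^{-2}m_{il}m_{jk}$ for all indices, and let $\theta=(1-\rho)/(1+\rho)$. Every eigenvalue other than the Perron root $\mu$ has modulus at most $\theta\mu$. If the rows of $M$ sum to one, then $\osc(M\varphi)\le\theta\osc\varphi$ for all $\varphi$. This is the Birkhoff--Hopf theorem \cite{ho,en}.
\end{itemize}

\section{The MTLS problem under row and column scaling}

Minimizing over $E$ row by row turns \eqref{prob} into the minimization of
\begin{equation}\label{f}
f_V(z)=\sum_{i=1}^m\frac{r_i^2}{q_i(z)},\qquad r=Cz,\qquad q_i(z)=\sum_{j\in\cN}v_{ij}z_j^2,
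\end{equation}
subject to $z_{n+1}=1$. The function $f_V$ is positive, lower semicontinuous and homogeneous of degree zero on $z\ne0$, so it attains its minimum there. By a \emph{minimizer} we mean one over all $z\ne0$.

Changing the sign of a column changes only the sign of the matching entry of $z$. \emph{When $\chi<\infty$ we therefore assume that $z^J_\cN>0$ for all $J$.} We put
\begin{equation}\label{tau}
\tau=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \rho=\frac{2\sqrt\chi}{1+\chi},\qquad\text{so that}\quad \tau^2=\frac{1-\rho}{1+\rho}.
\end{equation}
For $\chi=\infty$ we put $\tau=1$ and $\rho=0$. The value $\chi=4$ corresponds to $\tau=1/3$ and $\rho=4/5$.

Let $\Lambda=\diag(\lambda_j)\ge0$ have order $n+1$, with $\lambda_j=0$ for $j\notin\cN$, and let
\[
G=C^T\Omega C,\qquad H=(h_{jl})=G^{-1}.
\]
For separable $V$ we have $f_V(z)=z^TGz/z^T\Lambda z$. Its minimizers are the dominant eigenvectors of $H\Lambda$, whose eigenvalues we denote by $\mu_1\ge\mu_2\ge\dots\ge0$.

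Let $\hat z^J(C)=\det(A_J)z^J$ be the vector of signed maximal minors of $C_J$. For any $C'$ of the size of $C$, the Cauchy--Binet formula gives
\begin{equation}\label{cb}
\adj(C'^T\Omega C)=\sum_J\omega_J\,\hat z^J(C)\,\hat z^J(C')^T,\qquad \omega_J=\prod_{i\in J}\omega_i .
\end{equation}
In particular,
\begin{equation}\label{H}
H=\sum_J s_J^2\,z^J(z^J)^T,\qquad s_J=|\det A_J|\,(\omega_J/\det G)^{1/2}.
\end{equation}

The converse statements below rest on one construction. Since $H$ is nonsingular, the $z^J$ span $\mathbb R^{n+1}$. Moreover, any two row sets are joined by a chain of adjacent ones. Hence $\chi>1$, and there are adjacent $J,J'$ and indices $j,l\in\cN$ for which the ratios $\alpha=z_j^J/z_l^J$ and $\beta=z_j^{J'}/z_l^{J'}$ satisfy, after a possible sign change of column $j$,
\begin{equation}\label{pair}
\beta>0,\qquad \alpha=\beta/\chi\ \text{ if }\chi<\infty,\qquad \alpha\le0\text{ and }l=n+1\ \text{ if }\chi=\infty .
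\end{equation}
We call this an \emph{extremal pair}, and write $J=I\cup\{i_1\}$ and $J'=I\cup\{i_2\}$. Take $\omega_i=1/\varepsilon$ on $I$, $\omega_i=\varepsilon$ outside $J\cup J'$, and $\omega_{i_1}=1$. By \eqref{H}, as $\varepsilon\to0$ a positive multiple of $H$ tends to
\begin{equation}\label{lim}
z^J(z^J)^T+w\,z^{J'}(z^{J'})^T,
\end{equation}
where $w>0$ is a fixed multiple of $\omega_{i_2}$.

The sum \eqref{H} involves all basic solutions, whereas $\chi$ compares only adjacent ones. The first lemma shows that this local information suffices, with no loss in the constant.

\begin{lemma}\label{corr}
Assume \eqref{haar} and $\chi<\infty$. For all positive row weights and all $j,l\in\cN$,
\[
h_{jl}\ge\rho\sqrt{h_{jj}h_{ll}}.
\]
\end{lemma}

\begin{proof}
By \eqref{H}, $h_{jl}>0$. Put $y=He_l/h_{ll}$, so that $\|Cy\|_\Omega^2=1/h_{ll}$. The maximum of $\delta_j^2/\|C\delta\|_\Omega^2$ over $\delta\neq0$ with $\delta_l=0$ is $h_{jj}-h_{jl}^2/h_{ll}$. The assertion is therefore equivalent to
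\begin{equation}\label{lin}
\delta_j^2\,\|Cy\|_\Omega^2\le(\rho^{-2}-1)\,y_j^2\,\|C\delta\|_\Omega^2\qquad\text{whenever }\delta_l=0 .
\end{equation}

First consider an $\Omega\ge0$ with exactly $n+1$ positive entries and nonsingular $G$. The sets $J$ that contribute to \eqref{H} are pairwise adjacent, so their ratios $z_j^J/z_l^J$ lie in an interval $[a,\chi a]$ with $a>0$. Summing the inequalities $s_J^2(z^J_j-az^J_l)(\chi az^J_l-z^J_j)\ge0$, as in the proof of Cassels' inequality, gives
\[
(1+\chi)a\,h_{jl}\ge h_{jj}+\chi a^2h_{ll}\ge2a\sqrt{\chi h_{jj}h_{ll}} .
\]
So \eqref{lin} holds for such an $\Omega$.

Now let all $\omega_i$ be positive. Let $B$ be $C$ without column $l$, and put $r=Cy$. Any $n$ rows of $B$ are independent, because $z^J_l\ne0$. Thus the elementary vectors of the null space of $B^T$ have exactly $n+1$ nonzero entries. Since $B^T\Omega r=0$, (R) gives $\Omega r=\sum_k\Omega_kr$, where each diagonal matrix $\Omega_k\ge0$ is supported on $n+1$ rows with $r_i\ne0$ and satisfies $B^T\Omega_kr=0$.

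We have $\|r\|_{\Omega_k}>0$, and $B^T\Omega_kB$ is positive definite. So $C^T\Omega_kC$ is nonsingular, and it maps $y$ to a multiple of $e_l$. Thus every $\Omega_k$ produces the same vector $y$, and \eqref{lin} holds with $\Omega_k$ in place of $\Omega$. Add these inequalities, using $\sum_k\|r\|_{\Omega_k}^2=\|r\|_\Omega^2$ and $\sum_k\Omega_k\le\Omega$.
\end{proof}

By Lemma \ref{corr}, (H) applies to the principal submatrix of $H\Lambda$ on the support of $\Lambda$. Hence
\begin{equation}\label{mu}
\mu_2\le\tau^2\mu_1\qquad\text{for all positive row weights and all }\Lambda\ne0 .
\end{equation}

\begin{theorem}\label{gap}
Assume \eqref{haar}. For positive diagonal $D_1,D_2$, let $\sigma_1\ge\dots\ge\sigma_{n_2+1}$ be the singular values of the reduced MTLS matrix, that is, of the trailing block of order $n_2+1$ in the triangular QR factor of $D_1[A,b]D_2$. Then
\[
\sup_{D_1,D_2}\frac{\sigma_{n_2+1}}{\sigma_{n_2}}=\tau .
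\]
\end{theorem}

\begin{proof}
Take $\Omega=D_1^2$ and $\lambda_j=(D_2)_{jj}^{-2}$ for $j\in\cN$. By the Schur complement formula, the numbers $\sigma_i^{-2}$ are the nonzero eigenvalues of $H\Lambda$. So \eqref{mu} gives the upper bound.

For the lower bound take an extremal pair. The block of \eqref{lim} on the indices $j,l$ is a positive multiple of
\[
\begin{bmatrix}\alpha^2+u\beta^2&\alpha+u\beta\\ \alpha+u\beta&1+u\end{bmatrix},
\]
where $u>0$ is arbitrary. Take $u=|\alpha|/\beta$ if $\alpha\ne0$, and let $u\to0$ if $\alpha=0$. In each case the correlation $\varrho=h_{jl}/\sqrt{h_{jj}h_{ll}}$ comes arbitrarily close to $\rho$. Now put $\lambda_j=1/h_{jj}$ and $\lambda_l=1/h_{ll}$, and let the other $\lambda_k$ tend to zero. Then $\mu_2/\mu_1\to(1-|\varrho|)/(1+|\varrho|)$, and \eqref{tau} completes the proof.
\end{proof}

We turn to the location of the solutions. An elementary vector of the range of $C$ has at least $n$ zeros, so it is a multiple of some $Cz^J$. Apply (R) to $Cz$ and collect the positive and the negative multiples. This gives
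\begin{equation}\label{split}
z=z^+-z^-,\qquad |Cz|=|Cz^+|+|Cz^-|,
\end{equation}
where $z^+$ and $z^-$ are nonnegative combinations of the $z^J$.

\begin{theorem}\label{hull}
Assume \eqref{haar}.

{\rm(a)} Suppose that for no $j\in\cN$ do the numbers $z^J_j$ take both signs. Let $V$ be positive, or let $V$ be admissible and $\chi<\infty$. Then every minimizer of $f_V$ is a multiple of a convex combination of the $z^J$. In particular, \eqref{prob} is solvable, and its solutions lie in the convex hull of the basic solutions.

{\rm(b)} If the $z_j^J$ take both signs for some $j\in\cN$, then there are positive separable $V$ for which the solution either does not exist or is arbitrarily large.
\end{theorem}

\begin{proof}
(a) We may assume $z_\cN^J\ge0$ for all $J$. Let $z$ be a minimizer, and suppose that $z^+$ and $z^-$ are both nonzero. Then $z'=z^++z^-$ satisfies $|Cz'|\le|Cz|$ and $z'_j\ge|z_j|$ for $j\in\cN$. The last inequality is strict for $j=n+1$, and it is strict for all $j\in\cN$ if $\chi<\infty$. Thus $q_i(z')>q_i(z)$ for every $i$, and $f_V(z')<f_V(z)$. This contradiction shows that $z=z^+$ or $z=-z^-$.

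(b) By \eqref{H}, $h_{j,n+1}$ takes both signs as the positive row weights vary, so it vanishes for some of them. As $\Lambda\to e_je_j^T$, the dominant eigenvector of $H\Lambda$ tends in direction to $He_j$, whose last entry is zero.
\end{proof}

\section{Uniqueness under arbitrary weights}

Let $V$ be admissible, and let $z$ be a point with all $q_i(z)>0$. With $r=Cz$, we attach to $z$ the scalings and the linear map
\begin{equation}\label{att}
\omega_i=\frac1{q_i(z)},\qquad \lambda_j=\sum_iv_{ij}\omega_i^2r_i^2,\qquad
(T\delta)_i=\omega_ir_i\sum_{j\in\cN}v_{ij}z_j\delta_j .
\end{equation}
We also put $\cZ=\{\delta:\delta^T\Lambda z=0\}$.

\begin{lemma}\label{der}
With this notation, $f_V(z)=z^TGz=z^T\Lambda z$, and
\begin{align}
\tfrac12\nabla f_V(z)&=Gz-\Lambda z,&
\tfrac12\delta^T\nabla^2f_V(z)\delta&=\|(C-2T)\delta\|_\Omega^2-\delta^T\Lambda\delta,\label{hess}\\
\ip{T\delta}{r}&=\delta^T\Lambda z,&
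\|T\delta\|_\Omega^2&\le\delta^T\Lambda\delta.\label{T}
\end{align}
If $V$ is positive, the inequality is strict unless $\delta_\cN$ is a multiple of $z_\cN$.
\end{lemma}

\begin{proof}
Along the line $z+t\delta$ we have $(r_i^2/q_i)'=2r_ir_i'/q_i-r_i^2q_i'/q_i^2$ and
\[
(r_i^2/q_i)''=2(r_i'-r_iq_i'/q_i)^2/q_i-r_i^2q_i''/q_i^2 .
\]
Here $r_iq_i'/q_i=2(T\delta)_i$ and $q_i''=2q_i(\delta)$. Summation gives \eqref{hess}. The other identities follow directly from \eqref{att}. The inequality follows from $(\sum_jv_{ij}z_j\delta_j)^2\le q_i(z)q_i(\delta)$. Its equality case is read off from any row with $r_i\ne0$.
\end{proof}

The equation $Gz=\Lambda z$ is familiar from heteroscedastic regression \cite{lm}. It says that a stationary point of $f_V$ is also stationary for a row and column scaled MTLS problem. The scalings are not known in advance, but \eqref{mu} holds for all of them.

\subsection{The threshold}

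\begin{theorem}\label{main}
Assume \eqref{haar}.

{\rm(a)} Let $\chi<4$ and $V$ be admissible, or let $\chi=4$ and $V$ be positive. Then $f_V$ has, up to scaling, exactly one stationary point whose entries in $\cN$ have the signs of those of the $z^J$. This point gives the unique solution of \eqref{prob}, and the solution depends smoothly on the data.

{\rm(b)} If $\chi>4$, there is a positive $V$ for which \eqref{prob} has two different solutions.
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
We first show that every stationary point $z$ with $z_\cN>0$ is a nondegenerate local minimum, modulo scaling. We have $H\Lambda z=z$, and $H$ is positive on $\cN\times\cN$. So Perron's theorem gives $\mu_1=1$. The space $\cZ$ is the $G$-orthogonal complement of $z$, and \eqref{mu} and \eqref{T} yield
\begin{equation}\label{contr}
\|T\delta\|_\Omega\le(\delta^T\Lambda\delta)^{1/2}\le\tau\|C\delta\|_\Omega,\qquad\delta\in\cZ .
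\end{equation}
Since $\tau\le1/3$, it follows from \eqref{hess} that for $\delta\in\cZ$,
\begin{equation}\label{coer}
\tfrac12\delta^T\nabla^2f_V(z)\delta\ge\big((1-2\tau)^2-\tau^2\big)\|C\delta\|_\Omega^2=(1-\tau)(1-3\tau)\|C\delta\|_\Omega^2 .
\end{equation}
If $\chi<4$, the Hessian is thus positive definite on $\cZ$. If $\chi=4$, the left side of \eqref{coer} can vanish only when both inequalities in \eqref{contr} are equalities. For positive $V$, the first makes $\delta_\cN$ a multiple of $z_\cN$, and hence zero because $\delta\in\cZ$. The second then gives $\delta=0$.

Next we exclude trouble at the boundary of the orthant. Let
\[
\mathcal K=\Big\{z:\ \sum_{j\in\cN}z_j=1,\ \ z_j\ge\varepsilon\text{ for }j\in\cN\Big\},
\]
with $\varepsilon>0$ so small that a multiple of each $z^J$ lies in the relative interior. On this closed convex set $f_V$ is smooth and has compact sublevel sets. Call $z\in\mathcal K$ \emph{critical} if $\nabla f_V(z)^T(z'-z)\ge0$ for all $z'\in\mathcal K$.

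Suppose that $z_\cN>0$ and that $z^-\ne0$ in \eqref{split}. Then $r_i(Cz^-)_i\le0$ for all $i$, so
\[
\tfrac12\nabla f_V(z)^Tz^-=\ip{Cz^-}{r}-(z^-)^T\Lambda z<0 .
\]
A positive multiple of $z^-$ lies in $\mathcal K$, and $\nabla f_V(z)^Tz=0$. Hence such a $z$ is neither stationary nor critical. It follows that the critical points lie in the relative interior of $\mathcal K$, and that they are exactly the normalized stationary points with $z_\cN>0$. Each of them is a strict local minimum on $\mathcal K$.

A mountain pass argument now shows that there is only one. Suppose that $z'\ne z''$ are critical. Let $t_*$ be the infimum of the levels $t$ for which they lie in one component $\mathcal S_t$ of $\{z\in\mathcal K:f_V(z)\le t\}$. The nested intersection $\mathcal S=\bigcap_{t>t_*}\mathcal S_t$ is compact and connected, contains $z'$ and $z''$, and satisfies $f_V\le t_*$. A critical point of $\mathcal S$ at level $t_*$ would be isolated in $\mathcal S$, so there is none.

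Let $\Phi(z)$ be the Euclidean projection of $z-s\nabla f_V(z)$ onto $\mathcal K$. This map is continuous, and its fixed points are the critical points. For small $s>0$, the usual descent estimate gives
\[
f_V(\Phi(z))\le f_V(z)-\|\Phi(z)-z\|_2^2/(2s),\qquad z\in\mathcal S .
\]
Thus $f_V<t_*$ on the compact connected set $\Phi(\mathcal S)$, which contains $z'$ and $z''$. This contradicts the definition of $t_*$.

By Theorem \ref{hull}, every minimizer is a multiple of a stationary point with $z_\cN>0$. Hence the solution is unique. The function \eqref{f} is jointly lower semicontinuous in $(C,z)$ and continuous at the solution, so minimizers for nearby data stay near it. The implicit function theorem then gives smoothness.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
For later use we carry out the construction for all $\chi\ge4$. Take an extremal pair, so that $\alpha\le\beta/4$. The plane $\mathcal L=\{z:C_Iz=0\}$ is spanned by $z^J$ and $z^{J'}$, and $(z_j,z_l)$ are coordinates on it. On $\mathcal L$ we have
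\[
r_{i_1}=a_1(z_j-\alpha z_l),\qquad r_{i_2}=a_2(z_j-\beta z_l)
\]
with constants $a_1,a_2\ne0$. For $\varepsilon,w>0$, define a positive $V(\varepsilon,w)$ by
\begin{align*}
q_{i_1}&=a_1^2\,(z_j^2+\varepsilon\|z_\cN\|_2^2)/w,& q_i&=\varepsilon\|z_\cN\|_2^2\quad(i\in I),\\
q_{i_2}&=a_2^2\,(z_l^2+\varepsilon\|z_\cN\|_2^2),& q_i&=\|z_\cN\|_2^2/\varepsilon\quad(i\notin J\cup J').
\end{align*}
At a point of $\mathcal L$ where $s=z_j/z_l$ is finite and nonzero, the objective tends as $\varepsilon\to0$ to
\[
\phi_w(s)=w\,\frac{(s-\alpha)^2}{s^2}+(s-\beta)^2 .
\]

Consider unit minimizers along a sequence with $\varepsilon\to0$ and with weights tending to some $w\in(0,\infty)$. Let $z$ be a limit point. Comparison with $z^J$ and $z^{J'}$ shows that the upper limit of the minimal values is at most $(\beta-\alpha)^2\min\{1,w/\beta^2\}$. The rows in $I$ therefore force $z\in\mathcal L$, and row $i_2$ forces $z_l\ne0$. For $s=z_j/z_l$, rows $i_2$ and $i_1$ give
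\begin{equation}\label{ends}
(s-\beta)^2\le w(\beta-\alpha)^2/\beta^2,\qquad w(s-\alpha)^2\le(\beta-\alpha)^2s^2 .
\end{equation}
Comparison with the other points of $\mathcal L$ shows that
\begin{equation}\label{limmin}
\text{if }s\ne0,\text{ then }s\text{ minimizes }\phi_w\text{ on }\mathbb R\setminus\{0\}.
\end{equation}

By \eqref{ends} we can fix $0<w_-<w_+$ such that $s>\beta/2$ for $w=w_-$ and $s<\beta/2$ for $w=w_+$. For small $\varepsilon$ the minimizers for $V(\varepsilon,w_\pm)$ obey the same inequalities, and all minimizers with $w\in[w_-,w_+]$ have $z_l\ne0$. Their last entries are nonzero too, by Theorem \ref{hull} if $\chi<\infty$ and by \eqref{pair} otherwise. So they all give solutions of \eqref{prob}.

Suppose that these solutions are unique. Then they depend continuously on $w$, and $z_j/z_l=\beta/2$ for some $w=w_\varepsilon$. Along a subsequence $w_\varepsilon\to w_*$, and by \eqref{limmin} the point $\beta/2$ minimizes $\phi_{w_*}$. Now
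\[
\tfrac12\phi_w'(s)=\alpha w(s-\alpha)s^{-3}+s-\beta .
\]
If $\alpha\le0$, this is negative at $\beta/2$, a contradiction. If $\alpha>0$, then on $(\alpha,\beta)$ it has the sign of $w-\psi(s)$, where
\begin{equation}\label{psi}
\psi(s)=\frac{(\beta-s)s^3}{\alpha(s-\alpha)},\qquad
\frac{\psi'(\beta/2)}{\psi(\beta/2)}=\frac4\beta-\frac1{\beta/2-\alpha}.
\end{equation}
A minimum at $\beta/2$ requires $w_*=\psi(\beta/2)$ and $\psi'(\beta/2)\le0$. The latter means $\alpha\ge\beta/4$, which is false when $\chi>4$.
\end{proof}

\subsection{A test for global optimality}

The next result concerns a single $V$ and does not involve $\chi$.

\begin{theorem}\label{cert}
Let $C$ have full column rank and let $V$ be admissible. Let $z=[x^T,1]^T$ be a stationary point of $f_V$ with all $q_i(z)>0$, and let $H=(C^T\Omega C)^{-1}$ with $\omega_i=1/q_i(z)$. If
\begin{equation}\label{test}
h_{jj}\,f_V(z)\le\tfrac{10}9\,z_j^2\qquad\text{for all }j\in\cN,
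\end{equation}
then $x$ is the unique solution of \eqref{prob}. The constant $10/9$ cannot be increased.
\end{theorem}

\begin{proof}
Scale $V$ so that $f_V(z)=1$, which does not affect \eqref{test}. Up to scaling, a vector not parallel to $z$ has the form $z'=\zeta z+\delta$ with $\zeta\in\{0,1\}$ and $0\ne\delta\in\cZ$. We must show that $f_V(z')>1$.

Put $\eta=\|C\delta\|_\Omega/3$. Since $\delta_j=(He_j-z_jz)^TG\delta$, the Cauchy--Schwarz inequality and \eqref{test} give
\[
\delta_j^2\le9\eta^2(h_{jj}-z_j^2)\le\eta^2z_j^2,\qquad j\in\cN .
\]
So $t_i=q_i(z')/q_i(z)\le(\zeta+\eta)^2$, and $f_V(z')\ge(\zeta^2+9\eta^2)/(\zeta+\eta)^2$. This exceeds $1$ if $\zeta=0$ or $\eta>1/4$.

Let $\zeta=1$ and $0<\eta\le1/4$. Then $(1-\eta)^2\le t_i\le(1+\eta)^2<3$. The numbers $\pi_i=\omega_ir_i^2$ sum to one, and
\[
\sum_i\pi_it_i=z'^T\Lambda z'=1+\delta^T\Lambda\delta\le1+\eta^2 .
\]
The right side is the midpoint of the interval containing the $t_i$. The function $F(t)=3t/(3-t)$ is increasing and convex there. Bounding it by its chord gives
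\[
\sum_i\pi_iF(t_i)\le\frac{F((1-\eta)^2)+F((1+\eta)^2)}2=\frac{3(2+5\eta^2-\eta^4)}{4-8\eta^2+\eta^4}.
\]
Put $r'=Cz'$, so that $\|r'\|_\Omega^2=1+9\eta^2$ and $\ip{r'}r=1$. From $1/t=1/3+1/F(t)$ and the Cauchy--Schwarz inequality,
\[
f_V(z')=\frac{1+9\eta^2}3+\sum_i\frac{\omega_ir_i'^2}{F(t_i)}
\ge\frac{1+9\eta^2}3+\frac1{\sum_i\pi_iF(t_i)}
\ge1+\frac{\eta^4(16-3\eta^2)}{2+5\eta^2-\eta^4}>1 .
\]
Example \ref{ex1} below shows that the constant is optimal.
\end{proof}

\begin{remark}
The closest earlier tests that we know are those of Hartley et al.\ \cite{hk} in multiple view geometry. They verify convexity of a sum of squared linear-fractional functions on a region containing the optimum. The factor $3$ in \eqref{coer} has a counterpart in their Hessian estimates. Condition \eqref{test} is evaluated at one point and allows quadratic denominators.
\end{remark}

\section{Condition numbers under arbitrary weights}

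\subsection{Bounds independent of the weights}

Let $\chi<\infty$. For a direction $\Delta$ and a vector $g\in\mathbb R^n$, define
\[
\gamma=\max_{J,\ j\in\cN}\left|\frac{d}{dt}\log\big|\hat z^J_j(C+t\Delta)\big|\right|_{t=0},\qquad
d_g=\max_{J,J'}\big|g^T(x^J-x^{J'})\big| .
\]
Thus $\gamma$ is the largest relative rate of change of the minors concerned, and $d_g$ is the spread of the basic solutions. Neither depends on $V$.

\begin{theorem}\label{bound}
Assume \eqref{haar}. For all $\Delta$ and $g$, the solution of \eqref{prob} satisfies
\begin{equation}\label{bd}
|g^T\dot x|\le\max_J|g^T\dot x^J|+\kappa\,\gamma\,d_g,
\end{equation}
where one may take
\[
\kappa=2\chi\quad\text{if $\chi<\infty$ and $V$ is separable},\qquad
\kappa=\frac{100}{4-\chi}\quad\text{if $\chi<4$ and $V$ is admissible}.
\]
\end{theorem}

\begin{proof}
In both cases the solution $z=[x^T,1]^T$ is unique and smooth in the data. For separable $V$ this follows from \eqref{mu} and Theorem \ref{hull}, and otherwise from Theorem \ref{main}. Scale $V$ so that $f_V(z)=1$, and fix $\Omega,\Lambda,T$ by \eqref{att}. Then $Gz=\Lambda z$ and $z^T\Lambda z=\mu_1=1$. Put $a=[g^T,-g^Tx]^T$. Any smooth representative $z(t)$ of the solution with $z(0)=z$ satisfies $g^T\dot x=a^T\dot z$.

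\emph{Step 1: fixed scalings.} Let $X(t)$ be the matrix whose row $J$ is
\[
\operatorname{sign}(\det A_J)\,(\omega_J/\det G)^{1/2}\,\hat z^J(C+t\Delta)^T=:s_J(t)\,z^J(t)^T,
\]
where the scalar factors on the left are taken at $t=0$. By \eqref{cb}, $X^TX=H$ at $t=0$. Also $X(t)^TX(t)$ is a multiple of the inverse of $G(t)=(C+t\Delta)^T\Omega(C+t\Delta)$.

The matrix $N=X\Lambda^{1/2}$ is nonnegative. Its two largest singular values are $1$ and $\tau_0=\sqrt{\mu_2}\le\tau$. Since $|\dot N|\le\gamma N$, we have
\begin{equation}\label{Ndot}
\|\dot X\Lambda^{1/2}\|_2\le\gamma .
\end{equation}
The dominant unit left singular vector of $N$ is $y=X\Lambda z>0$, and $z=X^Ty$. Differentiating its eigenvalue equation gives $\dot y=(I-NN^T)^\dagger(\dot NN^T+N\dot N^T)y$. Therefore
\begin{equation}\label{ydot}
\|\dot y\|_2\le\frac{\gamma+\tau\gamma}{1-\tau^2}=\frac\gamma{1-\tau}.
\end{equation}
The same bound holds for the dominant unit right singular vector.

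The vector $z_0(t)=X(t)^Ty(t)$ solves the problem with data $C+t\Delta$ and fixed scalings $\Omega,\Lambda$. It satisfies
\[
a^T\dot z_0=\sum_Jy_Js_J\,g^T\dot x^J+\sum_J\Big(y_J\frac{\dot s_J}{s_J}+\dot y_J\Big)(Xa)_J .
\]
The positive numbers $y_Js_J$ sum to $z_{n+1}=1$. To bound $Xa$, use Lemma \ref{corr}:
\[
1=\sum_jh_{n+1,j}\lambda_jz_j\ge\rho\,h_{n+1,n+1}^{1/2}\sum_jh_{jj}^{1/2}\lambda_jz_j
\ge\rho\,h_{n+1,n+1}^{1/2}\,(z^T\Lambda H\Lambda z)^{1/2}=\rho\,h_{n+1,n+1}^{1/2}.
\]
Thus $\sum_Js_J^2\le\rho^{-2}$. Since $x$ is in the convex hull of the $x^J$, it follows that
\begin{equation}\label{aHa}
(a^THa)^{1/2}=\|Xa\|_2\le d_g/\rho .
\end{equation}
Together with \eqref{ydot}, this gives
\begin{equation}\label{step1}
|a^T\dot z_0|\le\max_J|g^T\dot x^J|+\frac1\rho\Big(1+\frac1{1-\tau}\Big)\gamma d_g .
\end{equation}
For separable $V$, the vector $z_0(t)$ represents the solution itself. As $1/(\rho(1-\tau))\le\chi$, the first assertion follows.

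\emph{Step 2: two estimates for the residual.} Write $\Delta=CY+\Delta_\perp$ with $C^T\Omega\Delta_\perp=0$. We claim that
\begin{equation}\label{two}
|\ip{\Delta u}{r}|\le\gamma\|Cu\|_\Omega\quad(u\in\cZ),\qquad\quad \tau_0\|\Delta_\perp z\|_\Omega\le\gamma .
\end{equation}
By \eqref{cb},
\begin{equation}\label{st}
X(s)^TX(t)=\adj\big((C+t\Delta)^T\Omega(C+s\Delta)\big)/\det G .
\end{equation}
Differentiation in $t$ gives $X^T\dot X=\tr(HM)H-HMH$ with $M=\Delta^T\Omega C$. For $u\in\cZ$ we obtain
\[
(XGu)^T\dot X\Lambda z=-u^TMz=-\ip{\Delta u}{r}.
\]
As $\|XGu\|_2=\|Cu\|_\Omega$, the first claim follows from \eqref{Ndot}.

For the second, note that $\dot X$ is linear in $\Delta$. The identity $\hat z^J(C(I+tY))=\adj(I+tY)\hat z^J(C)$ shows that the part of $\dot X$ due to $CY$ has its columns in the range of $X$. For the part $\dot X_\perp$ due to $\Delta_\perp$, equation \eqref{st} gives
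\[
X^T\dot X_\perp=0,\qquad \dot X_\perp^T\dot X_\perp=\tr(HS)H-HSH,\qquad S=\Delta_\perp^T\Omega\Delta_\perp .
\]
Choose $u\in\cZ$ with $\Lambda u=\tau_0^2Gu$ and $u^TGu=1$. The vectors $u$ and $z$ are $G$-orthonormal, so
\[
\|\dot XGu\|_2^2\ge\tr(HS)-u^TSu\ge z^TSz=\|\Delta_\perp z\|_\Omega^2 .
\]
On the other hand, $\tau_0^2\|\dot XGu\|_2=\|\dot X\Lambda u\|_2\le\gamma\tau_0$. This proves \eqref{two}.

\emph{Step 3: general weights.} Let $\chi<4$. Normalize $z(t)$ and $z_0(t)$ so that $\dot z,\dot z_0\in\cZ$. Then $\Lambda^{1/2}\dot z_0$ is the derivative of the dominant unit right singular vector of $N$, whence
\begin{equation}\label{z0}
\|T\dot z_0\|_\Omega\le\|\Lambda^{1/2}\dot z_0\|_2\le\gamma/(1-\tau).
\end{equation}
Put $\dot r=\Delta z+C\dot z$ and $\dot r_0=\Delta z+C\dot z_0$. Differentiate the stationarity equation for $z(t)$ as in Lemma \ref{der}. Also differentiate the relation that $G(t)z_0(t)$ is a multiple of $\Lambda z_0(t)$. For $u\in\cZ$ the results are
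\begin{align}
\ip{\Delta u}{r}+\ip{\dot r-2T\dot z}{(C-2T)u}&=u^T\Lambda\dot z,\label{e1}\\
\ip{\Delta u}{r}+\ip{\dot r_0}{Cu}&=u^T\Lambda\dot z_0 .\label{e2}
\end{align}
Subtracting them with $u=\delta:=\dot z-\dot z_0$ gives
\begin{equation}\label{e3}
\tfrac12\delta^T\nabla^2f_V(z)\delta=2\ip{\dot r_0}{T\delta}+2\ip{T\dot z_0}{(C-2T)\delta}.
\end{equation}

Split $\mathbb R^m$ $\Omega$-orthogonally into the span of $r$, the space $C\cZ$, and the complement of the range of $C$. By \eqref{e2}, \eqref{two}, \eqref{z0} and \eqref{contr}, the component of $\dot r_0$ in $C\cZ$ has norm at most $\gamma+\tau\gamma/(1-\tau)=\gamma/(1-\tau)$. Its third component is $\Delta_\perp z$. By \eqref{T}, $T\delta$ is orthogonal to $r$ and has norm at most $\tau_0\|C\delta\|_\Omega$. Hence
\[
|\ip{\dot r_0}{T\delta}|\le\Big(\frac{\tau\gamma}{1-\tau}+\gamma\Big)\|C\delta\|_\Omega=\frac\gamma{1-\tau}\|C\delta\|_\Omega .
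\]
Also $\|(C-2T)\delta\|_\Omega\le(1+2\tau)\|C\delta\|_\Omega$. Now \eqref{coer}, \eqref{z0} and \eqref{e3} give
\[
\|C\delta\|_\Omega\le\frac{4(1+\tau)\gamma}{(1-\tau)^2(1-3\tau)}\le\frac{12\gamma}{1-3\tau}\le\frac{72\gamma}{4-\chi}.
\]
By \eqref{aHa} and $\rho>4/5$, we get $|a^T\delta|\le90\gamma d_g/(4-\chi)$. The coefficient of $\gamma d_g$ in \eqref{step1} is at most $25/8<10/(4-\chi)$. Adding the two bounds proves \eqref{bd}.
\end{proof}

\begin{remark}\label{rem}
Inequality \eqref{bd} holds for each direction $\Delta$. It therefore bounds normwise and structured condition numbers as well. If $|\Delta|\le|C|$, then
\[
|\dot x^J|\le|A_J^{-1}|\,(|A_J||x^J|+|b_J|),\qquad \gamma\le\max_B\tr(|B^{-1}||B|),
\]
where $B$ runs over the matrices $C_J$ with one column in $\cN$ deleted. The first term of \eqref{bd} is attained in the limit. Indeed, if $\omega_i\to0$ outside $J$, then $\adj(G(t))\Lambda$ tends, with its derivative in $t$, to a rank one matrix with dominant eigenvector $z^J(t)$. For a nearly consistent system $d_g$ is small, and the worst sensitivity over all weights is close to that of the worst square subsystem.
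\end{remark}

\begin{theorem}\label{iff}
Assume \eqref{haar}.

{\rm(a)} Each of $m_V$ and $c_V$ is bounded over all positive $V$ if and only if $\chi<4$. In that case both are bounded over all admissible $V$.

{\rm(b)} The number $c_V$ is bounded over all positive separable $V$ if and only if $\chi<\infty$. The same is true of $m_V$, provided that $z^J_j\ne0$ for all $J$ and all $j\in\cN$.
\end{theorem}

\begin{proof}
If $\chi<\infty$, Theorem \ref{hull} gives $|x_j|\ge\min_J|x_j^J|>0$ for $n_1<j\le n$. Sufficiency in both parts then follows from Theorem \ref{bound} and Remark \ref{rem}.

For necessity, observe that dividing a row of $V$ by $w$ has the same effect as multiplying that row of $C$ by $\sqrt w$. This is a componentwise perturbation. By Gronwall's inequality, a uniform bound $c_V\le L$ implies, along such a family,
\begin{equation}\label{gron}
|x_k(w')-x_k(w)|\le\big((w'/w)^{L/2}-1\big)|x_k(w)|,\qquad w<w',\quad n_1<k\le n .
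\end{equation}
A uniform bound on $m_V$ implies the same inequality for $x$ in the $\infty$-norm.

(a) For $\chi>4$, apply Theorem \ref{main}(b). For $\chi=4$, use the weights $V(\varepsilon,w)$ from its proof. The solutions lie in a compact set on which $z_\cN>0$. So \eqref{gron} would make $z_j/z_l$ Lipschitz in $w$ near $w_*$, uniformly in $\varepsilon$. Its limit points would then satisfy $s(w)-\beta/2=O(|w-w_*|)$, and \eqref{limmin} would give $w=\psi(s(w))$. But $\psi'(\beta/2)=0$ by \eqref{psi}. Hence $w-w_*=O(|w-w_*|^2)$, which is absurd.

(b) Let $\chi=\infty$ and take an extremal pair. Use the row weights that lead to \eqref{lim}, with $\lambda_j=\lambda$, $\lambda_{n+1}=1$, and $\lambda_k=\varepsilon$ for the other $k\in\cN$. In the basis $z^J,z^{J'}$, the limit of the normalized $H\Lambda$ acts on its range as
\[
\begin{bmatrix}1+\lambda\alpha^2&1+\lambda\alpha\beta\\ w(1+\lambda\alpha\beta)&w(1+\lambda\beta^2)\end{bmatrix}.
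\]
If $\alpha<0$, the choice $\lambda=-1/(\alpha\beta)$ makes this matrix diagonal. The limit of the solution then jumps from $x^J$ to $x^{J'}$ at one value of $w$, which contradicts both forms of \eqref{gron}.

If $\alpha=0$, put $w=u/(\lambda\beta^2)$ and let $\lambda\to\infty$. The matrix tends to $\left[\begin{smallmatrix}1&1\\0&u\end{smallmatrix}\right]$. Thus $x_j$ tends to $0$ for $u=1/2$ and to $\beta/2$ for $u=2$, which again contradicts \eqref{gron}.
\end{proof}

\subsection{Column scaling alone}

When the rows are not rescaled, the criterion is the classical sign condition of \cite{re,kl}. Recall that $He_l$ represents the least squares solution with column $l$ as right-hand side.

\begin{theorem}\label{col}
Let $C$ have full column rank and let $H=(C^TC)^{-1}$. Then $c_V$ is bounded over all $V$ with $v_{ij}=\lambda_j>0$ if and only if, after sign changes of columns, $h_{jl}>0$ for all $j,l\in\cN$. In that case
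\[
\max_{n_1<j\le n}\frac{|\dot x_j|}{|x_j|}\le\frac{L_0}{\rho_0},\qquad
L_0=\max_{j,k,l\in\cN}\Big|\frac{\dot h_{jl}}{h_{jl}}-\frac{\dot h_{kl}}{h_{kl}}\Big|,\qquad
\rho_0=\min_{j,l\in\cN}\frac{h_{jl}}{\sqrt{h_{jj}h_{ll}}}.
\]
\end{theorem}

\begin{proof}
Under the sign condition, $z_\cN>0$ by Perron's theorem. The matrix $p_{jl}=h_{jl}\lambda_lz_l/(\mu_1z_j)$ on $\cN$ has row sums one, and (H) applies to it with $\theta=(1-\rho_0)/(1+\rho_0)$. Put $\varphi_j=\dot z_j/z_j$ and $\xi_{jl}=\xi_{lj}=\dot h_{jl}/h_{jl}$. Differentiating $\mu_1z=H\Lambda z$ gives
\[
\varphi_j-\varphi_k=\sum_lp_{jl}(\xi_{jl}-\xi_{kl})+\sum_l(p_{jl}-p_{kl})(\xi_{kl}+\varphi_l).
\]
Hence $\osc\varphi\le L_0+\theta(L_0+\osc\varphi)$, that is, $\osc\varphi\le L_0/\rho_0$. As $\varphi_{n+1}=0$, the bound follows.

Conversely, let $c_V$ be bounded. Changing $\lambda_k$ amounts to rescaling column $k$ and the entry $z_k$. As in \eqref{gron}, each $x_j$ with $j>n_1$ either vanishes identically, or keeps its sign and has $\log|x_j|$ uniformly Lipschitz in the $\log\lambda_k$. As $\Lambda\to e_le_l^T$, the solution tends in direction to $He_l$, whose $l$th entry is nonzero. So no such $x_j$ vanishes identically, and after sign changes $h_{jl}\ge0$ on $\cN$.

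Suppose that $h_{jl}=0$, and let all $\lambda_k$ with $k\ne j,l$ tend to zero. Then $z_j/z_l$ tends to $0$ if $\lambda_jh_{jj}=\lambda_lh_{ll}/2$, and to $\infty$ if $\lambda_jh_{jj}=2\lambda_lh_{ll}$. This contradicts the Lipschitz bound.
\end{proof}

\section{Examples}

\begin{example}\label{ex1}
Let $n_1=0$, $A=[k,\,1]^T$ and $b=[1,\,k]^T$ with $k>1$, and let $V$ be the identity matrix of order two. The basic solutions are $1/k$ and $k$, so $\chi=k^2$. The objective is
\[
f_V=(k-1/x)^2+(x-k)^2=(x+1/x-k)^2+k^2-2 .
\]
For $k\le2$ the only solution is $x=1$. For $k>2$ the solutions are the two roots of $x+1/x=k$.

The point $x=1$ is stationary for every $k$, and there
\[
h_{jj}f_V/z_j^2=2(k^2+1)/(k+1)^2,\qquad j=1,2 .
\]
This value tends to $10/9$ as $k$ decreases to $2$, although $x=1$ is not a solution for $k>2$. So the constant in Theorem \ref{cert} is optimal.

For $k<2$, let $\Delta$ agree with $C$ in the first row and vanish in the second. Then $\dot x^J=0$ and $\gamma=1$. With $g=1$ we have $d_g=k-1/k$ and
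\[
|\dot x|=\frac{k-1}{2-k}\ge\frac{\gamma d_g}{4-\chi}.
\]
The factor $1/(4-\chi)$ in Theorem \ref{bound} thus has the right order.
\end{example}

\begin{example}
Fit a line $y=x_1+x_2t$ to $m\ge3$ points $(t_i,y_i)$ that are not collinear and have distinct abscissae. Each coordinate of each point has its own variance. This is York's problem \cite{yo}, and it is a weighted form of the intercept model in \cite{lzs}. The basic solutions are the chords.

By Theorem \ref{main}, the fitted line exists and is unique for all positive variances if and only if no chord is horizontal and the slopes of any two chords with a common endpoint have a ratio in $[1/4,4]$. By Theorem \ref{iff}, it is uniformly well conditioned if and only if these ratios lie in $(1/4,4)$.

For instance, take any number of points on $y=e^t$ with $0\le t\le2$. Put $p(u)=(e^u-1)/u$, which is increasing and log-convex. For three points with spacings $u$ and $u'$, the largest ratio of slopes is $p(u')/p(-u)\le p(2)<3.2$. So $\chi<4$, although the slopes of two disjoint chords can differ by a factor close to $e^2>7$.
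\end{example}

\section{Conclusion}

For an inconsistent system in which any $n$ rows of $A$ are independent, the cross ratio $\chi$ of adjacent basic solutions decides how the MTLS problem responds to its error model. Finiteness of $\chi$ is equivalent to uniform componentwise conditioning of the noisy coefficients under row and column scaling. For positive entrywise variances, the solution is always unique exactly when $\chi\le4$, and it is uniformly well conditioned exactly when $\chi<4$. The two results are linked because each stationary point in the orthant of the basic solutions solves a scaled MTLS problem, whose singular value ratio is at most $(\sqrt\chi-1)/(\sqrt\chi+1)$.

Evaluating $\chi$ from its definition takes polynomial time only when $n$ or $m-n$ is fixed. For large problems, Theorems \ref{cert} and \ref{col} provide inexpensive criteria for a given fit and for column scaling. We have not treated uniqueness at $\chi=4$ when some variances vanish, nor errors that are correlated between entries.

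\end{document}
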